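# Geometric Separation and the Skeleton of a Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the $\ell^1$-norm over wavelets and shearlets is known to separate points from polyhedra with vanishing relative error. We ask what this error consists of, and show that the program cuts the polyhedron itself according to the dimension of its faces. For smooth band-limited Parseval frames in $\mathbb R^d$, the error is never negligible near a face of dimension less than $(d-1)/2$. If $d$ is even and the wavelets form an orthonormal basis, the singular support of the error is exactly the union of these faces. With such a basis, in any dimension, a scale-dependent weight selects any prescribed $k$-skeleton, $0\le k\le d-2$. For even $d$, without orthonormality, we find the leading term of the error in the shearlet norm. The relative errors at level $j$ then have exact orders $j^{d/2-1}2^{-j/2}$ in the wavelet norm and $(j2^{-j})^{d/2}$ in the shearlet norm. For odd $d$ the faces of dimension $(d-1)/2$ are a borderline case, which we settle when the wavelet norm carries a large or a small constant weight.

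*Key words and phrases*: flags, geometric separation, hyperbolic cross, $\ell^1$ minimization, shearlets, singular support, wavelets.

*AMS Mathematics Subject Classification*: 42C15, 42C40, 52B11.

## 1 Introduction

Morphological Component Analysis [13] splits an image by asking each part to be sparse in its own dictionary. Donoho and Kutyniok [4] gave a mathematical model of this procedure. Using the notion of cluster coherence, they proved that $\ell^1$ minimization over wavelets and curvelets separates points from smooth planar curves at fine scales. The result was carried over to orthonormal wavelets and shearlets in [10] and to $\alpha$-shearlets in [3]. For a thresholding algorithm, Kutyniok [11] proved that the wavefront sets of the two components are recovered as well.

Guo and Labate [7] treated points and polyhedra in $\mathbb R^3$, and later curved surfaces [8]. Their theorem in [7] allows edges and vertices, and states that a relative $\ell^1$ error tends to zero. But a vertex is itself singular in all directions at a single point, so one may ask: *which parts of a polyhedron does the program take for points?* The results just cited bound the error from above. To our knowledge, none of them identifies it.

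In this paper we answer the question in $\mathbb R^d$. Through a point of a $k$-dimensional face pass about $2^{j(d-1-k)}$ shearlets of level $j$ that oscillate normally to the face. Each has inner product about $2^{-j(d-1)/2}$ with a wavelet at that point. This count suggests the threshold $k=(d-1)/2$. We prove that the threshold is real: faces below it leave singularities in the wavelet component and, for orthonormal wavelets, faces above it leave none. We also determine the size of the error, including the powers of $j$. In the setting of [7] the vertices lie below the threshold, and the edges lie exactly on it.

We start from the cluster argument of [4] and, as in [7], use clusters made of whole directions. The iterated Stokes formula that we apply is taken from the Fourier analysis of polytopes [2, 12]. Flag measures and lacunary cones of frequencies appear in [12], and iterated jumps are the signed sections of [1]. Sums of test functions over a dyadic layer are a standard device in hyperbolic cross approximation [5]. Three further arguments are needed. Lemma 3.3 removes a logarithmic loss from the cluster estimate. Proposition 3.6 shows that low-dimensional faces must affect every minimizer. Proposition 3.7, in the spirit of weighted energy estimates for elliptic equations, shows that they affect it only locally.

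Section 2 describes the problem and states the theorems. Section 3 contains the proofs.

### 1.1 Notation

Throughout, $d\ge2$ and $n=d-1$. We use $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$, call $\operatorname{supp}\hat g$ the *spectrum* of $g$, and write $a(D)$ for the Fourier multiplier with symbol $a$. We write $A\lesssim B$ for $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. A quantity is *negligible* if it is $O(2^{-j\nu})$ for every $\nu$. Logarithms are to base 2.

## 2 The geometric separation problem

We observe $f=\mathcal P+\mathcal T$, where
$$\mathcal P=\sum_{i=1}^I|x-a_i|^{-n/2},\qquad \mathcal T=\sum_i\alpha_i1_{B_i}\ne0 .$$
Here $I\ge1$, the $a_i$ are distinct points in arbitrary position, and the second sum is a finite real combination of indicators of convex polytopes. For $d=3$ this includes the model of [7].

Let $W\in C_c^\infty$ be real and supported in $[-\frac12,\frac12]^d\setminus(-\frac1{16},\frac1{16})^d$, with $\sum_{j\ge0}W^2(4^{-j}\xi)=1$ for large $\xi$. Put $\hat F_j=W(4^{-j}\cdot)$ and $f_j=F_j*f$, and define $\mathcal P_j,\mathcal T_j$ likewise.

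Since faces of different $B_i$ may cancel, we define the skeleton through jumps. Let $g$ be a combination of indicators of polytopes in an affine flat $H$. Its *jump* across a hyperplane $H'\subset H$ with unit normal $e$ is the function $g(x+0e)-g(x-0e)$ on $H'$. For $0\le k\le n$ and $m=n-k$, a *$k$-flag* $\mathfrak f$ is a chain of flats
$$\mathbb R^d=H_0\supset H_1\supset\dots\supset H_{m+1},\qquad \operatorname{codim}H_t=t,$$
along which the successive jumps of $\mathcal T$ end in a nonzero function $J_{\mathfrak f}$ on the $k$-dimensional flat $H_{m+1}$. Let $e_t$ be the chosen unit normal to $H_{t+1}$ in $H_t$, and $\pi_t$ the orthogonal projection onto the direction space of $H_t$. Let $\mu_{\mathfrak f}$ be $J_{\mathfrak f}$ times Lebesgue measure on $H_{m+1}$; it is a point mass if $k=0$.

The flats of a flag are intersections of facet hyperplanes of the $B_i$, so there are finitely many flags. There are flags of every dimension, because a nonzero compactly supported function of this kind has a nonzero jump. The *$k$-skeleton* is
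$$\Sigma_k=\bigcup_{\dim\mathfrak f=k}\operatorname{supp}\mu_{\mathfrak f},\qquad\text{so that }\ \Sigma_0\subset\Sigma_1\subset\cdots .$$
For a single convex polytope, $\Sigma_k$ is the union of its $k$-dimensional faces. In general, $\Sigma_0$ is the set of algebraic vertices of [1], by Lemmas 6 and 9 there.

### 2.1 The wavelet frame

Let $\Phi$ be a Parseval frame of $L^2(\mathbb R^d)$. It consists of coarse elements with spectrum in a fixed ball and of the functions $2^{jd}\phi^\iota(4^jx-q)$, $j\ge0$, $q\in\mathbb Z^d$. There are finitely many generators, and $\hat\phi^\iota\in C_c^\infty(\mathbb R^d\setminus\{0\})$. This covers the frame of [7]. After grouping dyadic scales in pairs, it also covers the smooth orthonormal Meyer bases [9].

We seek the wavelet component in a closed subspace $X_j\subset L^2$. We assume that $X_j$ contains all $L^2$ functions with spectrum in $\operatorname{supp}\hat F_j$, and that its elements have spectrum in $4^j\Omega$ for a fixed annulus $\Omega$. The smallest choice corresponds to the space $\mathcal F_j$ of [7].

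We speak of the *orthonormal case* when $\Phi$ is an orthonormal basis and $X_j$ is spanned by its elements of levels $|j'-j|\le C$, with $C$ fixed and large enough.

### 2.2 The shearlet frame

Let $\Psi$ be a Parseval frame consisting of coarse elements as above and, at each level $j\ge0$, of functions
$$2^{jd}|\det A_\theta|^{-1/2}\,\psi^\theta(A_\theta^{-1}4^jx-q),\qquad q\in\mathbb Z^d .$$
Each *direction* $\theta$ of level $j$ carries a unit vector $\omega_\theta$. We assume the following, uniformly in $j$.

- The $\hat\psi^\theta$ lie in a bounded subset of $C_c^\infty$, and the elements of level $j$ have spectrum in $|\xi|\simeq4^j$.
- $|A_\theta^{-1}x|\simeq|\omega_\theta\cdot x|+2^{-j}|x|$.
- A spherical cap of radius $2^{-j}$ contains $O(1)$ of the $\omega_\theta$.

The smooth shearlet frames of [6, 7] have these properties. So do the curvelet frames obtained, in any dimension, from $W$ and a smooth angular partition of unity.

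### 2.3 Main theorems

Write $\|g\|_{1,\Phi}$ and $\|g\|_{1,\Psi}$ for the $\ell^1$-norms of the frame coefficients of $g$. Fix $0<\kappa<n$ and $\tau>0$, and let $(U_j,V_j)$ be any solution of
$$\min\ \tau\,2^{j(n/2-\kappa)}\|U\|_{1,\Phi}+\|V\|_{1,\Psi}\quad\text{subject to }U\in X_j,\ U+V=f_j. \tag{2.1}$$
Solutions exist by weak compactness. The *unweighted* program of [7] has $\kappa=n/2$ and $\tau=1$. The error is $h_j=U_j-\mathcal P_j=\mathcal T_j-V_j$.

Let $\mathcal S$ be the set of points that have no neighborhood on which $\sup|h_j|$ is negligible. Let $\mathcal E=\sum_jF_j*h_j$ be the total error, a tempered distribution.

The proofs give constants $0<\tau_0<\tau_1$, depending only on $\mathcal T$, $W$, $\Omega$ and the frames. We say that $(\kappa,\tau)$ *selects* $k\in\{0,\dots,n-1\}$ in each of three cases:

- (A) $k<\kappa<k+1$;
- (B) $\kappa=k+1$ and $\tau\ge\tau_1$;
- (C) $\kappa=k$ and $\tau\le\tau_0$.

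**Theorem 2.1.** *In the orthonormal case the following hold.*

1. *If $(\kappa,\tau)$ selects $k$, then $\mathcal S=\Sigma_k$. In cases (A) and (B), also $\operatorname{sing\,supp}\mathcal E=\Sigma_k$.*
2. *If $\kappa$ is an integer, then $\Sigma_{\kappa-1}\subset\mathcal S\subset\Sigma_\kappa$ for every $\tau>0$.*

*The inclusions of the skeleta in $\mathcal S$ and in $\operatorname{sing\,supp}\mathcal E$ hold without orthonormality.*

For example, take a convex polyhedron in $\mathbb R^3$ and orthonormal wavelets. With the weight $2^{j/2}$, the total error is singular exactly at the vertices. With the weight $2^{-j/2}$, it is singular exactly along the edges.

To describe the error, suppose that $k$ is selected and put
$$m=n-k,\qquad L=(\kappa-k)j+\log(1/\tau).$$
Fix a smooth $\beta$ that vanishes on $[0,1]$ and equals 1 on $[2,\infty)$. For a flag $\mathfrak f$ set $\rho_t(\xi)=|\pi_t\xi|/|\xi|$ and
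$$c_{\mathfrak f}(\xi)=\prod_{t=0}^m\frac{\xi\cdot e_t}{2\pi i|\pi_t\xi|^2},\qquad b_{\mathfrak f}=\beta(2^L\rho_1\cdots\rho_m),\qquad \hat Q_j=\hat F_j\sum_{\dim\mathfrak f=k}b_{\mathfrak f}\,c_{\mathfrak f}\,\hat\mu_{\mathfrak f}.$$
Thus $Q_j$ is the contribution of the $k$-faces to $\mathcal T_j$, with a hyperbolic cross of directions removed.

**Theorem 2.2.** *Let $\Phi,\Psi,X_j$ be as in Sections 2.1 and 2.2, and let $(\kappa,\tau)$ select $k$. For all large $j$,*
$$\frac{\|h_j\|_{1,\Phi}}{\|\mathcal P_j\|_{1,\Phi}}\simeq\tau^{-1}L^{m-1}2^{-j(m-\kappa)},\qquad \frac{\|h_j\|_{1,\Psi}}{\|\mathcal T_j\|_{1,\Psi}}\simeq(L2^{-j})^m,\qquad \frac{\|h_j-Q_j\|_{1,\Psi}}{\|Q_j\|_{1,\Psi}}\lesssim\frac1L .$$
*The constants do not depend on $j$, $\tau$ or the choice of minimizer. How large $j$ must be depends on $\tau$.*

**Corollary 2.3.** *Let $d$ be even. For the unweighted program,*
$$\frac{\|h_j\|_{1,\Phi}}{\|\mathcal P_j\|_{1,\Phi}}\simeq j^{d/2-1}2^{-j/2},\qquad\frac{\|h_j\|_{1,\Psi}}{\|\mathcal T_j\|_{1,\Psi}}\simeq(j2^{-j})^{d/2}.$$
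*In the orthonormal case, $\operatorname{sing\,supp}\mathcal E=\Sigma_{d/2-1}$.*

**Remark 2.1.** For odd $d$, the unweighted program has no answer that is independent of the frames. Repeating every element of a Parseval frame $p$ times, with the factor $p^{-1/2}$, gives a Parseval frame and multiplies the $\ell^1$-norm by $\sqrt p$. So both (B) and (C) occur for unweighted programs. In $\mathbb R^3$, the two relative errors are of orders $j2^{-j}$ and $j^24^{-j}$ in case (B), and of orders $1$ and $2^{-j}$ in case (C). In every case $\mathcal S$ contains the vertices.

## 3 Proof of main theorems

Fix a large $j$ and put $R=2^j$, $N=R^2$. We dilate space by $N$, and write $P,T,Q,h$ for $\mathcal P_j,\mathcal T_j,Q_j,h_j$ evaluated at $x/N$. From now on $\mu_{\mathfrak f}$ denotes the flag measure of $\mathcal T(\cdot/N)$, whose total variation is $\lesssim N^{\dim\mathfrak f}$.

All spectra now lie in a fixed annulus, so only boundedly many levels of each frame matter. Let $\phi_\lambda$ be the dilated wavelets, normalized in $L^2$, with centers $x_\lambda$. Let $\psi_\eta$ be the dilated normalized shearlets multiplied by $R^{n/2}$, with centers $x_\eta$. We write $\eta\in\theta$ if $\psi_\eta$ has direction $\theta$. With $g_\lambda=\langle g,\phi_\lambda\rangle$ and $g_\eta=\langle g,\psi_\eta\rangle$, we have
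$$g=\sum_\lambda g_\lambda\phi_\lambda=R^{-n}\sum_\eta g_\eta\psi_\eta .$$

Put $\|g\|_\Phi=\sum|g_\lambda|$, $\|g\|_\theta=\sum_{\eta\in\theta}|g_\eta|$ and $\|g\|_\Psi=\sum_\theta\|g\|_\theta$. Then (2.1) says that $h$ minimizes
$$M\|P+h\|_\Phi+\|T-h\|_\Psi,\qquad M=\tau R^{n-\kappa},$$
over the dilated space $X_j$. If $k$ is selected, then for large $j$
$$2^L=R^m/M,\qquad C_0\le2^L\le R/C_0, \tag{3.1}$$
where $C_0$ can be made as large as we wish by the choice of $\tau_0$ and $\tau_1$.

Let $|x|_\theta=|\omega_\theta\cdot x|+|x|/R$ and $w_\eta(x)=(1+|x-x_\eta|_\theta)^{-\nu}$, with $\nu$ as large as needed. Then $|\psi_\eta|\lesssim w_\eta$, $\sum_{\eta\in\theta}w_\eta\lesssim1$ and $\int w_\eta\lesssim R^n$. Hence
$$\|g\|_\Phi\simeq\|g\|_1,\qquad\|g\|_\theta\lesssim\|g\|_1,\qquad|g_\lambda|\lesssim R^{-n}\|g\|_\Psi . \tag{3.2}$$
Comparison with $h=0$ shows that these norms of $h$, and $\|h\|_\infty$, are at most $R^{O(1)}$.

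The spectrum of $\psi_\eta$ lies in the sector $S_\theta=\{\xi:|\xi|\simeq1,\ \operatorname{dist}(\xi,\mathbb R\omega_\theta)\lesssim1/R\}$. A ball of radius $O(1/R)$ meets $O(1)$ sectors. We say that a symbol $a$ has *size $B$ on $\theta$* if $\zeta\mapsto a(\zeta A_\theta^{-1})$ and all its derivatives are $O(B)$ where $\zeta A_\theta^{-1}\in S_\theta$. Then $|\bar a(D)\psi_\eta|\lesssim Bw_\eta$, so every finite measure $\mu$ satisfies
$$|\langle a(D)\mu,\psi_\eta\rangle|\lesssim B\int w_\eta\,d|\mu|,\qquad\|a(D)\mu\|_\theta\lesssim B\|\mu\| . \tag{3.3}$$
We shall also use the elementary inequality
$$|a+z|-|a|\ge|z|-2\min(|z|,|a|). \tag{3.4}$$

### 3.1 Estimate for the point singularities

We have $P=R^n\sum_iG(\cdot-Na_i)$ for a fixed nonzero Schwartz function $G$. Hence $\|P\|_\Phi\simeq R^n$. Let $\Lambda'$ consist of the $O(R^{\kappa/2})$ indices $\lambda$ with $x_\lambda$ within $R^{\kappa/(2d)}$ of some $Na_i$. By (3.2),
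$$M\sum_{\lambda\in\Lambda'}|g_\lambda|\lesssim\tau R^{-\kappa/2}\|g\|_\Psi,\qquad\text{while }\sum_{\lambda\notin\Lambda'}|P_\lambda|\text{ is negligible.} \tag{3.5}$$

### 3.2 Expansion along flags

Fix a large constant $C_1$. If $\rho_t(\omega_\theta)>C_1/R$, then $\rho_t\simeq\rho_t(\omega_\theta)$ on $S_\theta$. We call a flag $H_0\supset\dots\supset H_{m+1}$, of any dimension $n-m$, *terminal* for $\theta$ if
$$\rho_m(\omega_\theta)>C_1/R\ge\rho_{m+1}(\omega_\theta).$$
Its *type* is then the integer vector $s=(s_1,\dots,s_m)$ with $2^{-s_t-1}<\rho_t(\omega_\theta)\le2^{-s_t}$. Thus $0\le s_1\le\dots\le s_m\le j$. Put $|s|=\sum s_t$, and let $\Theta(\mathfrak f,s)$ be the set of $\theta$ for which $\mathfrak f$ is terminal of type $s$.

For a given flag, we write $\xi=(\xi_0,\dots,\xi_m,\xi'')$ with $\xi_t=\xi\cdot e_t$ and $\xi''=\pi_{m+1}\xi$. The corresponding space coordinates, centered at a point of $NH_{m+1}$, are $(y',y'')=(y_0,\dots,y_m,y'')$.

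**Lemma 3.1.** *On $S_\theta$ we have $\hat T=\sum Wc_{\mathfrak f}\hat\mu_{\mathfrak f}$, summed over the flags that are terminal for $\theta$. The symbol $c_{\mathfrak f}$ has size $2^{|s|}$ on each $\theta\in\Theta(\mathfrak f,s)$, and $\#\Theta(\mathfrak f,s)\lesssim R^m2^{-|s|}$. Consequently, if $a$ has size 1 on these directions, then*
$$\sum_{\theta\in\Theta(\mathfrak f,s)}\|(aWc_{\mathfrak f})(D)\mu_{\mathfrak f}\|_\theta\lesssim R^{n+\dim\mathfrak f}. \tag{3.6}$$

*Proof.* Let $\mu$ be a polyhedral density on a flat with projection $\pi$. Its tangential gradient is $\sum e\,\mu'$, summed over its jumps $\mu'$ with normals $e$. Hence
$$\hat\mu(\xi)=\sum\frac{\xi\cdot e}{2\pi i|\pi\xi|^2}\,\hat\mu'(\xi)\qquad(\pi\xi\neq0).$$
Start from $\mathcal T(\cdot/N)$ and apply this as long as $|\pi\omega_\theta|>C_1/R$. This gives the expansion.

The $t$-th factor of $c_{\mathfrak f}$ is a smooth function of $\pi_t\xi$, homogeneous of degree $-1$. The linear map $\zeta\mapsto\pi_t(\zeta A_\theta^{-1})$ has norm $\lesssim\rho_t(\omega_\theta)+1/R$. So this factor has size $1/\rho_t(\omega_\theta)$.

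The sectors in question have volume $\simeq R^{-n}$ and bounded overlap. They lie in a box $|\xi_0|\lesssim1$, $|\xi_t|\lesssim2^{-s_t}$, $|\xi''|\lesssim1/R$. This gives the count. Finally, (3.6) follows from (3.3), since $R^mN^{n-m}=R^{n+(n-m)}$. $\square$

In particular, only $O(R^{n-k-1})$ directions have a terminal flag of dimension greater than $k$. Also, each flag has $O(j^n)$ types, so $\|T\|_\Psi\lesssim R^{2n}$.

In Lemma 3.2 and in Section 3.3, $k$ is selected and $m=n-k$.

**Lemma 3.2.** *We have $\|Q\|_1\lesssim N^k2^LL^{m-1}$ and $\|Q\|_\Psi\lesssim R^{n+k}L^m$. On $S_\theta$,*
$$\hat Q=\sum b_{\mathfrak g}Wc_{\mathfrak g}\hat\mu_{\mathfrak g}, \tag{3.7}$$
*summed over the terminal flags $\mathfrak g$ of dimension at most $k$. Here $b_{\mathfrak g}$ stands for $b_{\mathfrak f}$, where $\mathfrak f$ is the $k$-flag with which $\mathfrak g$ begins, and it has size 1 on $\theta$. If $\mathfrak g$ is a $k$-flag of type $s$, then on $S_\theta$ we have $b_{\mathfrak g}=1$ for $|s|\le L-C$ and $b_{\mathfrak g}=0$ for $|s|\ge L+C$.*

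*Proof.* Split $b_{\mathfrak f}Wc_{\mathfrak f}$ smoothly into pieces on which $|\pi_t\xi|\simeq2^{-s_t}$ for $1\le t\le m$. Only $|s|\le L+O(1)$ occurs. Each piece is $2^{|s|}$ times a bump adapted to the box $|\xi_0|\lesssim1$, $|\xi_t|\lesssim2^{-s_t}$, $|\xi''|\lesssim2^{-s_m}$. Its kernel therefore has $L^1$-norm $O(2^{|s|})$, and summing gives the first bound.

On the support of $b_{\mathfrak f}$ we have $\rho_m\ge2^{-L}\ge C_0/R$. So if $b_{\mathfrak f}$ does not vanish on $S_\theta$, then $\rho_m(\omega_\theta)>C_1/R$. The expansion of Lemma 3.1 can then be continued from $\mathfrak f$, which gives (3.7). The claims about $b_{\mathfrak g}$ hold because $\rho_t\simeq\rho_t(\omega_\theta)$ on $S_\theta$, with rescaled derivatives of the same order. Now (3.6) gives $\|Q\|_\Psi\lesssim R^{n+k}L^m+R^{n+k-1}j^n$, and the last term is $o(R^{n+k})$. $\square$

### 3.3 The upper estimate

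A cluster can hold about $M$ directions. A layer $|s|=L+i$ can contain about $2^{-i}ML^{m-1}$ of them, so cluster coherence alone loses $\log L$ layers. The next lemma removes this loss.

**Lemma 3.3.** *Let $\mathfrak f$ be a $k$-flag and let $i$ be larger than a suitable constant. Let $\mathcal A$ be the set of types with $|s|=l$ and $s_t-s_{t-1}\ge2i$ for $1\le t\le m$, where $s_0=0$. Let $Y_s$ be the set of $\eta\in\theta\in\Theta(\mathfrak f,s)$ such that $|x-x_\eta|_\theta\le2^i$ for some $x\in\operatorname{supp}\mu_{\mathfrak f}$. Then*
$$\sum_{s\in\mathcal A}\sum_{\eta\in Y_s}|g_\eta|\lesssim i^mR^m2^{-l}\|g\|_1+2^{-i}\|g\|_\Psi .$$

*Proof.* Choose unimodular $\epsilon_\eta$ so that $u_s=\sum_{Y_s}\epsilon_\eta\psi_\eta$ satisfies $\langle g,u_s\rangle=\sum_{Y_s}|g_\eta|$. For $\theta\in\Theta(\mathfrak f,s)$, the vector $\omega=\omega_\theta$ has $|\omega_0|\simeq1$ and $|\omega''|\lesssim1/R$. Its slope $\sigma=(\omega_1,\dots,\omega_m)/\omega_0$ lies in a box $|\sigma_t|\lesssim2^{-s_t}$, and each cube of side $1/R$ contains $O(1)$ slopes.

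For $\eta\in Y_s$ we have
$$E(\sigma):=1+2^{-i}\Big(\Big|y_0+\sum_{t\geq1}\sigma_ty_t\Big|+\frac{|y'|}R\Big)\lesssim1+|y-x_\eta|_\theta .$$
Hence direction $\theta$ contributes $O(E(\sigma)^{-2})$ to $|u_s(y)|$. Moving $\sigma$ by $O(1/R)$ changes $E$ by a bounded factor, so we may replace the sum over $\theta$ by $R^m$ times an integral over the box. Integrating first in $\sigma_t$ gives
$$|u_s(y)|\lesssim R^m2^{-l}\min(1,2^{i+s_t}/|y_t|),\qquad1\le t\le m. \tag{3.8}$$

Take a Schwartz function $\chi$ on $\mathbb R$ with $\chi(0)=1$ and spectrum in $[1,2]$. Put $\chi_t=\chi(2^{i-s_t}y_t)$, and $\chi_J=\prod_{t\in J}\chi_t$ for $J\subset\{1,\dots,m\}$. Then $u_s$ equals $u_s\prod_t(1-\chi_t)$ plus a signed sum of the $\chi_Ju_s$ with $J\ne\emptyset$. By the geometric mean of the bounds (3.8),
$$\sum_{s\in\mathcal A}|u_s|\prod_t|1-\chi_t|\lesssim R^m2^{-l}\prod_{t=1}^m\sum_{p\in\mathbb Z}\min(1,2^{i-p}|y_t|)\min(1,2^{i+p}/|y_t|)^{1/m}\lesssim i^mR^m2^{-l}.$$
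This gives the first term.

Now fix $J\neq\emptyset$. On the spectrum of $\chi_Ju_s$ we have $|\pi_t\xi|\simeq2^{i-s_t}$ for $t\in J$, and $|\pi_t\xi|\simeq2^{-s_t}$ for $t\notin J$. So a sector $S_{\theta'}$ meets this spectrum for only $O(1)$ types $s$. Such a $\theta'$ has $|\omega_{\theta'}\cdot e_0|\simeq1$.

Multiplication by $\chi_J$ does not change $\xi_0$, or $\xi_t$ for $t\notin J$. Hence at most $O(\prod_{t\in J}R2^{-s_t})$ directions in $u_s$ contribute to $\langle\chi_Ju_s,\psi_{\eta'}\rangle$ for $\eta'\in\theta'$. Integrating first in $y_0$, we see that each contributes at most
$$C\int|\chi_J\psi_{\eta'}|\lesssim R^{n-|J|}\prod_{t\in J}2^{s_t-i}.$$
Thus $|\langle\chi_Ju_s,\psi_{\eta'}\rangle|\lesssim2^{-i}R^n$. Expanding $g$ in shearlets gives $\sum_s|\langle g,\chi_Ju_s\rangle|\lesssim2^{-i}\|g\|_\Psi$. $\square$

**Proposition 3.4.** *The function $g=h-Q$ satisfies*
$$\Delta:=M\|g\|_\Phi+\|g\|_\Psi\lesssim R^{n+k}L^{m-1}.$$

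*Proof.* Put $v=T-Q$. Comparing $h$ with the competitor $Q$ and using (3.4), we get
$$\Delta\le2M\sum_\lambda\min(|g_\lambda|,|P_\lambda+Q_\lambda|)+2\sum_\eta\min(|g_\eta|,|v_\eta|).$$
By (3.5) and Lemma 3.2, the first term is $o(\Delta)+O(R^{n+k}L^{m-1})$.

Let $\Theta_0$ consist of the directions with a terminal flag of dimension greater than $k$, or with a terminal $k$-flag of type $|s|>L+m\log L$. By Lemma 3.1 and (3.1),
$$\#\Theta_0\lesssim R^{m-1}+M/L\le(1/C_0+1/L)M .$$
By (3.2), these directions contribute at most $\Delta/4$ once $C_0$ is large.

For the other directions, split $v_\eta$ by Lemma 3.1 and (3.7), and use the subadditivity of $\min(|g_\eta|,\cdot)$. Flags of dimension less than $k$ contribute $O(R^{n+k-1}j^n)$. There remain the $k$-flags with types in the layers $|s|=\lfloor L\rfloor+i$, where $-C\le i\le m\log L+1$.

Fix a large constant $i_0$. By (3.6), the layers $i<i_0$ contribute $O(R^{n+k}L^{m-1})$. A layer $i\ge i_0$ has three parts.

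- The types outside $\mathcal A$ number $O(iL^{m-2})$ if $m\ge2$, and there are none if $m=1$. Each contributes $O(R^{n+k})$.
- For $s\in\mathcal A$ and $\eta\notin Y_s$, the decay of $w_\eta$ in (3.3) improves (3.6) by the factor $2^{-i}$. These indices contribute $O(2^{-i}R^{n+k}L^{m-1})$.
- The indices in the sets $Y_s$ contribute $O(i^m2^{-i}\Delta)$, by Lemma 3.3.

We choose $i_0$ so that the terms of the third kind add up to at most $\Delta/4$. The others add up to $O(R^{n+k}L^{m-1})$. Since $\Delta<\infty$, the result follows. $\square$

### 3.4 The lower estimates

Let $\mathfrak f$ be a $k$-flag, where now $0\le k\le n$. Call $x^*\in\operatorname{supp}J_{\mathfrak f}$ *generic* if every facet hyperplane of the $B_i$ through $x^*$ contains $H_{m+1}$. Generic points are dense in $\Sigma_k$.

Fix such a point, and take $\delta$ so small that no other facet hyperplane meets $B(x^*,4\delta)$. Center the coordinates at $Nx^*$. On $B(Nx^*,4\delta N)$, the function $\mathcal T(\cdot/N)$ coincides with a function $\Gamma(y')$ that is homogeneous of degree zero. Call a flat *local* if it is an intersection of facet hyperplanes through $x^*$, and a flag *local* if its flats are. By (3.3), nonlocal flags contribute negligibly to the coefficients with $|x_\eta-Nx^*|\le3\delta N$.

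Call $s\in\mathbb Z^m$ *lacunary* if $s_t-s_{t-1}\ge K$ for $1\le t\le m+1$, where $s_0=0$, $s_{m+1}=j$, and $K$ is a large constant. Put
$$\Theta_s=\{\theta:|\omega_\theta''|\le C_1/R,\ |\omega_\theta\cdot e_t|\simeq2^{-s_t}\ (0\le t\le m)\},\qquad I_s=\{\eta\in\theta\in\Theta_s:|x_\eta-Nx^*|\le2\delta N\}.$$
The constants in $\simeq$ are fixed before $K$. The sets $I_s$ have bounded overlap. Only finitely many local configurations occur, so the constants below do not depend on $x^*$ or $\delta$, except in negligible terms.

**Lemma 3.5.** *There are $\gamma\ne0$ and functions $z_s$, for lacunary $s$, with $\sum_s|z_s|\lesssim1$ and the following properties for large $j$.*

1. *$|\langle T,z_s\rangle-\gamma(\delta N)^k2^{|s|}|\le\frac12|\gamma|(\delta N)^k2^{|s|}$.*
2. *If $\|g\|_\Psi\le R^{O(1)}$, then $|\langle g,z_s\rangle|\lesssim2^{|s|}R^{-m}\sum_{I_s}|g_\eta|$, up to a negligible term. In particular,*
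$$\sum_{\eta\in I_s}|T_\eta|\gtrsim\delta^kR^{n+k}. \tag{3.9}$$
3. *If $\theta\in\Theta_s$ and $\pi$ is the projection of a local flat of codimension $c\le m$, then $|\pi\omega_\theta|\gtrsim2^{-s_c}$. If $k$ is selected and $|s|\le L-C_2$ for a suitable constant $C_2\ge K$, then $(T-Q)_\eta$ is negligible for $\eta\in I_s$.*

*Proof.* Let $\hat\zeta_0(u)=uW(ue_0)$. Let $\hat\zeta\ne0$ be smooth, odd, supported in $1\le|u|\le2$, and nonnegative for $u>0$. Let $0\le\varphi\le1$ be a bump with positive integral in the unit ball of $\mathbb R^k$, omitted if $k=0$. Set
$$z_s(y)=\varphi(y''/(\delta N))\,\zeta_0(y_0)\prod_{t=1}^m\zeta(2^{-s_t}y_t).$$
Since $\zeta(0)=0$, we have $\sum_s|z_s|\lesssim1$.

(1) The factors other than $\zeta_0$ vary on scales at least $2^K$. So, up to a relative $L^1$ error $O(2^{-K})$, applying $W(D)$ to $z_s$ replaces $\zeta_0$ by $\zeta_1$, where $\hat\zeta_1(u)=uW^2(ue_0)$. Both $\zeta_1$ and $\zeta$ have mean zero. Both have nonzero integral over $(0,\infty)$, because $\int\hat\zeta_1(u)\,du/u$ and $\int\hat\zeta(u)\,du/u$ are positive.

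As $K\to\infty$, the function $\Gamma(y_0,2^{s_1}y_1,\dots,2^{s_m}y_m)$ converges almost everywhere to a function $\Gamma_\infty$ of the signs of $y_0,\dots,y_m$. Indeed, the sign of a linear form is eventually the sign of its last nonzero term. By dominated convergence, $(\delta N)^{-k}2^{-|s|}\langle T,z_s\rangle$ is as close as we wish to a fixed nonzero multiple of
$$\sum_{\epsilon\in\{\pm1\}^{m+1}}\epsilon_0\cdots\epsilon_m\Gamma_\infty(\epsilon)=J_{\mathfrak f}(x^*)\ne0 .$$

(2) If $|\omega_\theta''|>C_1/R$, then $\langle z_s,\psi_\eta\rangle$ is uniformly negligible, by the decay of $\hat\varphi(\delta N\xi'')$. For the remaining $\theta\notin\Theta_s$ the spectra are disjoint. The inner product is also uniformly negligible if $|x_\eta-Nx^*|>2\delta N$. In all cases it is at most $\int|z_s\psi_\eta|\lesssim R^k2^{|s|}$. Expanding $g$ in shearlets gives the claim, and (3.9) then follows from (1).

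(3) The normal space of the flat has dimension $c$, so there is a least $t\le c$ with $\pi e_t\ne0$. The flat contains $H_{m+1}$, so lacunarity gives $|\pi\omega_\theta|\gtrsim2^{-s_t}\ge2^{-s_c}$. Since $2^{-s_m}\ge2^K/R$, the local terminal flags are exactly the local $k$-flags, and their types $s'$ satisfy $|s'|\le|s|+O(1)$. Now apply Lemma 3.2. $\square$

*Proof of Theorem 2.2.* The case $k=n$ of (3.9) gives $\|T\|_\Psi\simeq R^{2n}$. Let $k$ be selected, and fix $x^*$ and $\delta$. There are $\simeq L^m$ lacunary $s$ with $|s|\le L-C_2$. So (3.9), Lemma 3.5(3) and Lemma 3.2 give $\|Q\|_\Psi\simeq R^{n+k}L^m$. With Proposition 3.4, and $C_0$ large, this proves the last two estimates of the theorem. Lemma 3.2 and Proposition 3.4 also give $\|h\|_\Phi\lesssim N^k2^LL^{m-1}$.

For the converse bound let $g=h-Q$, and let $D$ be a large constant. By Proposition 3.4 and bounded overlap, some integer $l\in[L-C_2-D,L-C_2]$ satisfies
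$$\sum_{|s|=l}\sum_{\eta\in I_s}|g_\eta|\lesssim D^{-1}R^{n+k}L^{m-1}.$$
Put $z=\sum_{|s|=l}z_s$. This sum has $\simeq L^{m-1}$ terms if $C_0$ is large in terms of $D$. Write $h=T-(T-Q)+g$. Lemma 3.5 gives
$$\|h\|_1\gtrsim|\langle h,z\rangle|\ge(c-C/D)N^k2^lL^{m-1}.$$
Fixing $D$ large, we obtain $\|h\|_\Phi\simeq N^k2^LL^{m-1}$. Division by $\|P\|_\Phi\simeq R^n$ gives the first estimate. $\square$

### 3.5 Location of the error

In the next two propositions $0\le k\le n-1$ and $m=n-k$, but $k$ need not be selected.

**Proposition 3.6.** *If $M\le R^m/C_0$ for all large $j$, then $\Sigma_k\subset\mathcal S$.*

*Proof.* Since $\mathcal S$ is closed, it suffices to treat a generic point $x^*$. Take $s_t=tK$. By Lemma 3.5(3) there is a fixed smooth symbol $0\le b\le1$, even and homogeneous of degree zero, with two properties. It equals 1 at $\omega_\theta$ for $\theta\in\Theta_s$, and it vanishes near the normal spaces of all local flats of dimension greater than $k$.

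Let $0\le\vartheta\le1$ be a smooth cutoff at scale $\delta N$, equal to 1 on $B(Nx^*,2\delta N)$ and supported in $B(Nx^*,3\delta N)$. Put
$$p=\sum_{\text{local $k$-flags }\mathfrak g}(bWc_{\mathfrak g})(D)(\vartheta\mu_{\mathfrak g}).$$
Then $p\in X_j$ and $\|p\|_\Phi\lesssim(\delta N)^k$. Let $t_\eta=b(\omega_\theta)\vartheta(x_\eta)$ if $|\omega_\theta''|\le C_1/R$, and $t_\eta=0$ otherwise. We claim that
$$\sum_\eta|p_\eta-t_\eta T_\eta|=O_\delta(R^{n+k-1}). \tag{3.10}$$

Suppose that $|\omega_\theta''|>C_1/R$. We integrate by parts in the smooth density $\vartheta\mu_{\mathfrak g}$ along its flat. Each step introduces a symbol of size $R$ and gains a factor $O_\delta(1/N)$. So $\|p\|_\theta$ is negligible.

There are $O(R^m)$ other directions. Consider one for which $b$ does not vanish on $S_\theta$. Its local terminal flags are the local $k$-flags, whose symbols $c_{\mathfrak g}$ have size 1. The symbol $b-b(\omega_\theta)$ has size $1/R$, and $|\vartheta(x)-\vartheta(x_\eta)|=O_\delta(|x-x_\eta|_\theta/R)$. By (3.3), this direction contributes $O_\delta(N^k/R)$. This proves (3.10).

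For $0\le t\le1$ and complex $a,z$ we have
$$|a-z-ta|-|a-z|\le t|z|-t|a-z|\le2t|z|-t|a|.$$
We compare $h$ with the competitor $h+p$, and use (3.9) and (3.10). This gives
$$2\sum_\eta t_\eta|h_\eta|\ge\sum_\eta t_\eta|T_\eta|-M\|p\|_\Phi-O_\delta(R^{n+k-1})\gtrsim\delta^kR^{n+k},$$
provided that $C_0$ is large, independently of $\delta$. If $h_j$ were negligible near $x^*$, the left side would be negligible for small $\delta$. $\square$

**Proposition 3.7.** *In the orthonormal case, if $M\ge C_0R^{m-1}$ for all large $j$, then $\mathcal S\subset\Sigma_k$.*

*Proof.* Let $\operatorname{dist}(z,N\Sigma_k)\ge\delta N$ and fix $\nu>d$. Convolve $(1+|x|)^{-\nu}$ with a band-limited Schwartz probability density to get a function $w$. Then $w\simeq(1+|x|)^{-\nu}$, $0<w\le1$ and $|\nabla w|\lesssim w$. Put $\chi(x)=w((x-z)/R^{3/2})$. Then
$$|\chi(x)-\chi(x')|\le C_\nu\,\chi(x')\,\frac{|x-x'|}{R^{3/2}}\Big(1+\frac{|x-x'|}{R^{3/2}}\Big)^{\nu}. \tag{3.11}$$
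Write $\chi_\lambda=\chi(x_\lambda)$ and $\chi_\eta=\chi(x_\eta)$, and put
$$E=M\sum_\lambda\chi_\lambda|h_\lambda|+\sum_\eta\chi_\eta|h_\eta|,\qquad h'=\sum_\lambda\chi_\lambda h_\lambda\phi_\lambda\in X_j .$$
Orthonormality gives $h'_\lambda=\chi_\lambda h_\lambda$. We claim that
$$\sum_\eta|h'_\eta-\chi_\eta h_\eta|\le C_\nu R^{-1/2}E. \tag{3.12}$$

Write $h'=\chi h+\mathcal Ch$, where $\mathcal Cg=\sum_\lambda(\chi_\lambda-\chi)g_\lambda\phi_\lambda$ and the sum runs over the wavelets spanning $X_j$. Since $h=R^{-n}\sum h_\eta\psi_\eta$, it suffices to estimate the effect of each term on a single $\psi_\eta$, $\eta\in\theta$.

The spectrum of $\chi\psi_\eta$ meets $O(1)$ sectors. Hence, by (3.11),
$$\sum_{\eta'}|\langle(\chi-\chi_{\eta'})\psi_\eta,\psi_{\eta'}\rangle|\le C_\nu R^{-1/2}\int\chi|\psi_\eta|\le C_\nu R^{n-1/2}\chi_\eta .$$

Next, (3.11) gives $\|\mathcal C\psi_\eta\|_1\le C_\nu R^{n-3/2}\chi_\eta$. For each wavelet generator, $\langle\psi_\eta,\phi_\lambda\rangle$ is the restriction to a lattice of a function with spectrum in $S_\theta$. By Poisson summation, the spectrum of $\mathcal C\psi_\eta$ lies within $O(R^{-3/2})$ of $O(1)$ translates of $S_\theta$. Each translate is covered by $O(R)$ balls of radius $1/R$, so it meets $O(R)$ sectors. By (3.2), $\|\mathcal C\psi_\eta\|_\Psi\le C_\nu R^{n-1/2}\chi_\eta$. This proves (3.12).

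Now compare $h$ with the competitor $h-h'$. By convexity, $|a+(1-t)u|\le(1-t)|a+u|+t|a|$ for $0\le t\le1$. Together with (3.12) and (3.4), this yields
$$(1-o(1))E\le2M\sum_\lambda\chi_\lambda\min(|h_\lambda|,|P_\lambda|)+2\sum_\eta\chi_\eta\min(|h_\eta|,|T_\eta|). \tag{3.13}$$
By (3.11), the bounds (3.2) have the weighted forms
$$\sum_{\eta\in\theta}\chi_\eta|h_\eta|\le(C+C_\nu R^{-1/2})\sum_\lambda\chi_\lambda|h_\lambda|,\qquad\chi_\lambda|h_\lambda|\le C_\nu R^{-n}E,$$
where $C$ does not depend on $\nu$.

As in (3.5), the first term of (3.13) is $o(E)$ plus a negligible quantity. The $O(R^{m-1})$ directions with a terminal flag of dimension greater than $k$ contribute at most $E/2$, if $C_0$ is large. For every other direction, all terminal flag measures are supported in $N\Sigma_k$, where $\chi=O(R^{-\nu/2})$. By (3.3) and (3.11), these directions contribute $O(R^{C'-\nu/2})$, with $C'$ independent of $\nu$.

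Thus $E=O(R^{C'-\nu/2})$, and
$$|h(z)|\le C_\nu\sum_\lambda\chi_\lambda|h_\lambda|=O(R^{C'-\nu/2}),$$
uniformly in $z$. Since $\nu$ is arbitrary, the proof is complete. $\square$

*Proof of Theorem 2.1.* If $k$ is selected, then (3.1) and the last two propositions give $\mathcal S=\Sigma_k$. If $\kappa$ is an integer, apply Proposition 3.6 with $k=\kappa-1$ and Proposition 3.7 with $k=\kappa$.

Off $\mathcal S$, all derivatives of $F_j*h_j$ are locally negligible. So $\operatorname{sing\,supp}\mathcal E\subset\mathcal S$. It remains to show that $\mathcal E$ is singular at each generic $x^*\in\Sigma_k$ in cases (A) and (B), where $L\to\infty$. For large $j$,
$$\mathcal T_j-F_j*\mathcal E=\sum_{|j'-j|\le1}F_j*F_{j'}*\big[(\mathcal T_{j'}-Q_{j'})-(h_{j'}-Q_{j'})\big].$$

We dilate by $N$ as before. A fixed smooth multiplier maps $\psi_\eta$ to a function of $L^1$-norm $O(R^n)$ whose spectrum meets $O(1)$ sectors. It is therefore bounded for $\|\cdot\|_\Psi$. By Proposition 3.4, the terms with $h_{j'}-Q_{j'}$ have norm $O(R^{n+k}L^{m-1})$.

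The terms with $\mathcal T_{j'}-Q_{j'}$ have negligible coefficients on $I_s$ for $|s|\le L-C_2-1$. This follows from the proof of Lemma 3.5(3), with $W$ replaced by a product of three windows and $L$ changed by at most 1. By (3.9), the coefficients of $F_j*\mathcal E$ on these sets have total modulus at least
$$R^{n+k}(c\,\delta^kL^m-CL^{m-1}).$$
If $\mathcal E$ were smooth near $x^*$, this total would be negligible for small $\delta$, a contradiction. $\square$

Corollary 2.3 is case (A) with $\kappa=n/2$, $k=d/2-1$ and $m=d/2$.

**Remark 3.1.** Two questions are left open. For integer $\kappa$ and $\tau_0<\tau<\tau_1$, we do not determine which points of the $\kappa$-faces belong to $\mathcal S$. For redundant wavelet frames, we do not prove that $\mathcal S\subset\Sigma_k$. In that case (3.7) and Theorem 2.2 still show, whenever $k$ is selected, that all but a fraction $O(1/L)$ of $\|h_j\|_{1,\Psi}$ comes from shearlets centered in any given neighborhood of $\Sigma_k$.
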